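\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\oJ}{\overline{J}}
\newcommand{\oF}{\overline{F}}
\DeclareMathOperator{\Var}{Var}

\title{From mixed Nash to Cournot-Nash equilibria\\ via a variance identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchet and Carlier used optimal transport to show that, for uniformly
Lipschitz costs, mixed Nash equilibria of games with many heterogeneous players
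converge to Cournot-Nash equilibria. We give a shorter proof, which consists in:
1) computing one variance, 2) passing to the limit in the Nash inequality of one
player. It needs only equicontinuity and gives the limit cost explicitly.
\end{abstract}

\noindent{\bf Keywords:} Nash equilibria, mixed strategies, Cournot-Nash
equilibria, large games, Bernstein polynomials.

\section{Introduction}

Games with a continuum of players, as formulated by Schmeidler \cite{Schmeidler}
and Mas-Colell \cite{MasColell}, are meant to describe large finite populations.
To justify them, one has to show that the equilibria of Nash \cite{Nash} for $N$
players approach those of the continuum model, the Cournot-Nash equilibria, when
$N$ grows. Early results of this kind are due to Green \cite{Green} and Housman
\cite{Housman}. The question reappeared with the Mean-Field Games of Lasry and
Lions \cite{LL}, and the notes of Cardaliaguet \cite{Carda} treat static games
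with identical players. Mixed strategies are the important case, because pure
equilibria may fail to exist.
\smallskip

In \cite[Theorem~4.2]{BC}, Blanchet and Carlier obtained the convergence of mixed
equilibria for players of different types and uniformly Lipschitz costs. They
view the mixed extension as a game whose strategies are probability measures, a
point of view which we keep. They then use products of optimal plans to prove a
Lipschitz estimate for the mixed costs. A formula for the Wasserstein distance
between empirical measures lets them extend these costs to measures over
measures, and they conclude by averaging the Nash inequalities over the players.
\smallskip

A second route is the law of large numbers. The work closest to ours is that of
Chen, Wu and Xu \cite{CWX}, who prove a closed graph theorem for mixed
equilibria with no Lipschitz condition, in a model which also allows
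player-dependent strategy sets. Like us, they replace the random distribution of
actions by its mean. In the first version of \cite{CWX} this takes three lemmas:
a tightness statement, a Glivenko-Cantelli theorem in the manner of Wellner
\cite{Wellner}, proved with finite nets of Lipschitz functions, and a splitting
into good and bad events. For potential games with less regular costs, see
Machado, Mazanti and Pfeiffer \cite{MMP}.
\smallskip

This note makes two simplifications:
\begin{itemize}
\item we measure distances between probabilities with a Hilbert norm. The
additivity of variances then yields the asymptotic form of the mixed costs
(Lemma~\ref{key}), with no optimal plan, matching formula or finite net, and
there is no need to extend these costs,
\item we follow a single player, chosen near a given point of the support of the
limit. Her Nash inequality passes to the limit as it stands
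(Theorem~\ref{pure}).
\end{itemize}
The tools are classical, and the contribution is the short proof they give
together. Our norm is a maximum mean discrepancy \cite{MMD}; Han, Hu and Long
\cite{HHL} use distances of this kind for the converse problem of building
approximate Nash equilibria from a mean-field game. Lemma~\ref{key} adapts
Popoviciu's estimate for Bernstein polynomials, see
\cite[Section~1.6]{Lorentz}. Approximating the points of the support of a weak
limit is the usual way to prove stability of optimal plans, see
\cite[Propositions~5.1.8 and~7.1.3]{AGS}.
\smallskip

Sections~\ref{secN} and~\ref{secCN} describe the finite games and the continuum
game. The convergence theorem is stated and proved in Section~\ref{secmain}.
Section~\ref{seclip} checks that the exact formulation of \cite{BC} follows.

\section{Nash equilibria}\label{secN}

For a compact metric space $S$, the set $\PP(S)$ of Borel probability measures
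on $S$ carries the weak-$*$ topology, for which it is compact and metrisable. For
$s\in S^n$ we write $m(s):=\frac1n\sum_{j=1}^n\delta_{s_j}$.

Fix compact metric spaces $\Theta$ (types) and $X$ (strategies). For each
$N\ge2$, consider a game in which player $i\in\{1,\dots,N\}$ has a type
$\theta_i\in\Theta$, chooses $x_i\in X$ and pays $J^N(\theta_i,x_i,x_{-i})$,
where $x_{-i}:=(x_j)_{j\ne i}$. The types may depend on $N$, and their
distribution is $\mu^N:=\frac1N\sum_i\delta_{\theta_i}$. Throughout, $N$ may be
restricted to a subsequence.

\begin{definition}[Nash equilibrium]
A profile $x\in X^N$ is a \emph{Nash equilibrium} if
$J^N(\theta_i,x_i,x_{-i})\le J^N(\theta_i,y,x_{-i})$ for all $i$ and all
$y\in X$. A \emph{mixed Nash equilibrium} is a Nash equilibrium of the
\emph{mixed extension}, the game with strategy space $\PP(X)$ and cost
\[
\oJ^N(\theta_i,\pi_i,\pi_{-i}):=\E\,J^N(\theta_i,\xi_i,\xi_{-i}),
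\]
where $\xi_1,\dots,\xi_N$ are independent with laws $\pi_1,\dots,\pi_N$.
\end{definition}

When dealing with mixed strategies we shall assume that
\begin{equation}\label{rep}
J^N(\theta_i,x_i,x_{-i})=F^N\big(\theta_i,x_i,m(x_{-i})\big),\quad
\mbox{with $(F^N)_N$ equicontinuous on $\Theta\times X\times\PP(X)$.}
\end{equation}
This is the framework of \cite{BC}. There it is derived from the condition
\begin{equation}\label{mod}
|J^N(\theta_i,x,z)-J^N(\theta_k,x',z')|\le\omega\big(d_\Theta(\theta_i,\theta_k)\big)
+\omega\big(d_X(x,x')\big)+\omega\big(\W_1(m(z),m(z'))\big)
\end{equation}
for all $N,i,k$, all $x,x'\in X$ and all $z,z'\in X^{N-1}$, where $\W_1$ is the
$1$-Wasserstein distance and $\omega$ is a modulus of continuity, which one may
take concave. The derivation is McShane's formula
\begin{equation}\label{mcshane}
F^N(\theta,x,\nu):=\inf_{k\le N,\;z\in X^{N-1}}
\Big\{J^N(\theta_k,x,z)+\omega\big(d_\Theta(\theta_k,\theta)\big)
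+\omega\big(\W_1(m(z),\nu)\big)\Big\}.
\end{equation}
Indeed, the functions in braces have modulus $\omega$ in each of $\theta$, $x$,
$\nu$, hence so does $F^N$, and by \eqref{mod} the infimum at
$(\theta_i,x_i,m(x_{-i}))$ is attained for $(k,z)=(i,x_{-i})$.

\section{Cournot-Nash equilibria}\label{secCN}

In the continuum game, an agent of type $\theta$ who plays $x$ against a
distribution of strategies $\nu$ pays $F(\theta,x,\nu)$, where
$F\in\C(\Theta\times X\times\PP(X))$.

\begin{definition}[Cournot-Nash equilibrium]
Let $\gamma\in\PP(\Theta\times X)$ have marginals $\mu$ and $\nu$. It is a
\emph{Cournot-Nash equilibrium} for $F$ and $\mu$ if $x$ minimises
$F(\theta,\cdot,\nu)$ for $\gamma$-almost every $(\theta,x)$.
\end{definition}

The only link we need between the finite games and $F$ is the following.

\begin{definition}[Limit cost]
A function $F\in\C(\Theta\times X\times\PP(X))$ is a \emph{limit cost} of the
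games $(J^N)_N$ if
\[
\max_{i\le N}\;\sup_{x\in X^N}
\big|J^N(\theta_i,x_i,x_{-i})-F\big(\theta_i,x_i,m(x_{-i})\big)\big|\to0
\quad\mbox{as $N\to\infty$.}
\]
\end{definition}

For instance, a uniform limit of the functions $F^N$ of \eqref{rep} is a limit
cost. Both definitions apply to the mixed extension, with $\PP(X)$ in the role of
$X$.

\section{From mixed Nash to Cournot-Nash}\label{secmain}

We begin with pure strategies. The next statement contains
\cite[Theorem~4.1]{BC}. It does not assume \eqref{rep} or \eqref{mod}, so we
shall not have to verify either of them for the mixed extension.

\begin{theorem}[Limits of pure equilibria]\label{pure}
Let $F$ be a limit cost of $(J^N)_N$ and let $x^N$ be a Nash equilibrium for
$J^N$. If $\mu^N\ws\mu$ and
$\gamma^N:=\frac1N\sum_i\delta_{(\theta_i,x^N_i)}\ws\gamma$, then $\gamma$ is a
Cournot-Nash equilibrium for $F$ and $\mu$.
\end{theorem}

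\begin{proof}
The first marginal of $\gamma$ is $\mu$; call the second one $\nu$. Take
$(\theta,x)$ in the support of $\gamma$. Each neighbourhood of this point has
positive $\gamma^N$-mass for large $N$, so we can choose $i=i(N)$ with
$(\theta_i,x_i^N)\to(\theta,x)$. Also $m(x^N_{-i})\ws\nu$, since this measure is
within $2/N$ of $m(x^N)$ in total variation. For any $y\in X$, the inequality
$J^N(\theta_i,x_i^N,x^N_{-i})\le J^N(\theta_i,y,x^N_{-i})$ therefore becomes
$F(\theta,x,\nu)\le F(\theta,y,\nu)$ in the limit.
\end{proof}

It remains to find a limit cost for the mixed extension. A distribution of mixed
strategies $\Lambda\in\PP(\PP(X))$ has a mean
$b(\Lambda):=\int p\,\Lambda(\dd p)\in\PP(X)$. Given
$F\in\C(\Theta\times X\times\PP(X))$, set
\begin{equation}\label{lift}
\oF(\theta,p,\Lambda):=\int_X F\big(\theta,x,b(\Lambda)\big)\,p(\dd x).
\end{equation}
This function is continuous on $\Theta\times\PP(X)\times\PP(\PP(X))$, because $b$
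is continuous and $F$ is uniformly continuous. We define $\oF^N$ from $F^N$ in
the same way.

\begin{theorem}[Limits of mixed equilibria]\label{mixed}
Assume \eqref{rep}, with $F^N\to F$ uniformly and $\mu^N\ws\mu$. Then $\oF$ is a
limit cost of $(\oJ^N)_N$. Moreover, for any mixed Nash equilibria $\pi^N$:
\begin{itemize}
\item[(i)] every cluster point $\Gamma$ of
$\Gamma^N:=\frac1N\sum_i\delta_{(\theta_i,\pi_i^N)}$ is a Cournot-Nash
equilibrium for $\oF$ and $\mu$,
\item[(ii)] every cluster point $\gamma$ of
$\gamma^N:=\frac1N\sum_i\delta_{\theta_i}\otimes\pi_i^N$ is a Cournot-Nash
equilibrium for $F$ and $\mu$.
\end{itemize}
\end{theorem}

The theorem rests on one estimate. Choose a dense sequence $(\varphi_k)_{k\ge1}$
in the unit ball of $\C(X)$ and metrise the weak-$*$ topology of $\PP(X)$ by
\[
\|\nu-\nu'\|^2:=\sum_{k\ge1}2^{-k}\Big(\int_X\varphi_k\,\dd(\nu-\nu')\Big)^2.
\]
On a compact space, equicontinuity is uniform for any compatible metric. Hence
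\[
\alpha(h):=\sup_{N,\theta,x}\;\sup_{\|\nu-\nu'\|\le h}
|F^N(\theta,x,\nu)-F^N(\theta,x,\nu')|\to0\quad\mbox{as $h\to0$.}
\]

\begin{lemma}\label{key}
Under \eqref{rep}, for all $N$, all $i$ and all $\pi\in\PP(X)^N$,
\[
\big|\oJ^N(\theta_i,\pi_i,\pi_{-i})-\oF^N\big(\theta_i,\pi_i,m(\pi_{-i})\big)\big|
\le r_N:=2\,\alpha\Big(\frac1{\sqrt{N-1}}\Big).
\]
\end{lemma}

\begin{proof}
Put $h:=(N-1)^{-1/2}$. The random measure $M:=m(\xi_{-i})$ has mean
$\nu:=\frac1{N-1}\sum_{j\ne i}\pi_j=b(m(\pi_{-i}))$, and by independence
\[
\E\|M-\nu\|^2=\sum_{k\ge1}\frac{2^{-k}}{(N-1)^2}\sum_{j\ne i}\Var\varphi_k(\xi_j)\le h^2.
\]
Cutting the segment from $M$ to $\nu$ into $\lceil\|M-\nu\|/h\rceil$ pieces of
length at most $h$ gives
\[
|F^N(\theta_i,\xi_i,M)-F^N(\theta_i,\xi_i,\nu)|\le\Big(1+\frac{\|M-\nu\|}{h}\Big)\alpha(h).
\]
The expectations of the two terms on the left are the two quantities to be
compared, and $\E\|M-\nu\|\le h$.
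\end{proof}

\begin{proof}[Proof of Theorem~\ref{mixed}]
Since $r_N\to0$ and $\sup|\oF^N-\oF|\le\sup|F^N-F|\to0$, the lemma shows that
$\oF$ is a limit cost of $(\oJ^N)_N$. Theorem~\ref{pure}, with strategy space
$\PP(X)$, gives (i).

For (ii), take a subsequence along which $\gamma^N\ws\gamma$ and $\Gamma^N$ has a
limit $\Gamma$. Passing to the limit in
$\gamma^N=\int\delta_\theta\otimes p\;\Gamma^N(\dd\theta,\dd p)$ gives
$\gamma=\int\delta_\theta\otimes p\;\Gamma(\dd\theta,\dd p)$. So $\gamma$ has
marginals $\mu$ and $\nu:=b(\Lambda)$, where $\Lambda$ is the second marginal of
$\Gamma$. By (i), for $\Gamma$-almost every $(\theta,p)$, the measure $p$
minimises $q\mapsto\int F(\theta,x,\nu)\,q(\dd x)$ over $\PP(X)$. It is thus
carried by the minimisers of $F(\theta,\cdot,\nu)$, which proves (ii).
\end{proof}

The cluster points in Theorem~\ref{mixed} exist by compactness. If \eqref{mod}
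holds and the $J^N$ are uniformly bounded, Ascoli's theorem applied to
\eqref{mcshane} shows that the convergence hypotheses are met along a
subsequence.

\section{Recovering the Lipschitz formulation}\label{seclip}

Theorem~4.2 of \cite{BC} states that, under \eqref{mod} with $\omega(t)=Kt$, the
convergence theorem for pure equilibria carries over to the mixed extension. The
convergence of the costs is then a hypothesis, which can be placed either on
$F^N$ or on extensions $G^N$ of the mixed costs to
$\Theta\times\PP(X)\times\PP(\PP(X))$. The first case is Theorem~\ref{mixed}. The
second is covered by Theorem~\ref{pure}, since a continuous uniform limit of
extensions is a limit cost.

One may also take for $G^N$ the analogue of \eqref{mcshane},
\begin{equation}\label{mcshane2}
G^N(\theta,p,\Lambda):=\inf_{k\le N,\;\eta\in\PP(X)^{N-1}}
\Big\{\oJ^N(\theta_k,p,\eta)+K\,d_\Theta(\theta_k,\theta)+K\,\W_1(m(\eta),\Lambda)\Big\},
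\end{equation}
where the last distance is built on $(\PP(X),\W_1)$. That this formula extends
$\oJ^N$ is the content of \cite[Lemma~4.1]{BC}. We close by checking that the
latter is not needed even here. We use the dual definition of $\W_1(\nu,\nu')$, as the
supremum of $\int\varphi\,\dd(\nu-\nu')$ over $1$-Lipschitz functions $\varphi$,
see \cite[Theorem~1.14]{Villani}.

\begin{corollary}[The formulation of Blanchet and Carlier]
Assume \eqref{mod} with $\omega(t)=Kt$ and let $\pi^N$ be mixed Nash equilibria.
If $\mu^N\ws\mu$, $\Gamma^N\ws\Gamma$ and the functions \eqref{mcshane2} converge
to $G$ in $\C(\Theta\times\PP(X)\times\PP(\PP(X)))$, then $\Gamma$ is a
Cournot-Nash equilibrium for $G$ and $\mu$.
\end{corollary}

\begin{proof}
Let $F^N$ be given by \eqref{mcshane}. If $\varphi$ is $1$-Lipschitz, so is
$p\mapsto\int\varphi\,\dd p$. Hence $b$ is $1$-Lipschitz and $\oF^N$ is
$K$-Lipschitz in $\theta$ and in $\Lambda$. By Lemma~\ref{key}, every term of the
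infimum \eqref{mcshane2} is then at least $\oF^N(\theta,p,\Lambda)-r_N$. Using
the lemma once more for the lower bound, and $(k,\eta)=(i,\pi_{-i})$ for the
upper bound, we find for every $\pi\in\PP(X)^N$
\[
-2r_N\le G^N\big(\theta_i,\pi_i,m(\pi_{-i})\big)-\oJ^N(\theta_i,\pi_i,\pi_{-i})\le0.
\]
So $G$ is a limit cost of $(\oJ^N)_N$ and Theorem~\ref{pure} applies.
\end{proof}

\end{document}
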